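\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{booktabs}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\plu}{\operatorname{plu}}

\begin{document}

\title{On the Gap Between Deterministic and Randomized\\ Metric Distortion on a Single Instance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In metric single winner determination, voters rank the candidates by distance, and a candidate of small total distance must be chosen from the rankings alone. For a given preference profile, let $D$ be the least distortion of a single candidate and $R$ the least distortion of a distribution over candidates. The standard two-candidate example has $D=3$ and $R=2$. We show that randomization can gain more than this: there are profiles with $D$ arbitrarily close to $3$ and $R\le 1.9$. We also prove that $R\ge (3D^2+1)/(D+1)^2$ on every profile. Hence the supremum of $D/R$ lies between $30/19\approx1.579$ and $12/7\approx1.714$; its exact value remains open. For each rational $D\in(1,2]$, we determine the least possible $R$ exactly. Finally, the best factor within which a Condorcet-consistent rule can approximate $R$ on all profiles is exactly $9/5$.
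\end{abstract}

\section{Introduction}

A voting rule usually sees how the agents rank the alternatives, but not how much each alternative is worth to them. The \emph{distortion} of the rule, introduced by Procaccia and Rosenschein \cite{PR}, is the worst-case factor by which this missing information degrades the outcome. In the metric version of the problem \cite{ABEPS}, voters and candidates lie in an unknown metric space, each voter ranks the candidates from nearest to farthest, and the cost of a candidate is its total distance to the voters.

The worst case over all preference profiles is now well understood. The optimal distortion of a deterministic social choice function (SCF) is $3$ \cite{ABEPS,GHS}. For randomized SCFs, Goel, Krishnaswamy and Munagala \cite{GKM} conjectured that the optimum is $2$. This was refuted independently by Pulyassary and Swamy \cite{PS} and by Charikar and Ramakrishnan \cite{CR}, with lower bounds of $2.063$ and $2.1126$ respectively. Following the first upper bound below $3$ \cite{CRWW}, Shah \cite{Shah} obtained roughly $2.136$ and Cai et al.\ \cite{CFHRWY} obtained $2.1248$.

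One can also optimize for each profile $\sigma$ separately. The least distortion $D(\sigma)$ of a single candidate can be found by linear programming \cite{GKM,Kempe}. Pulyassary and Swamy \cite{PS} gave a compact linear program for the least distortion $R(\sigma)$ of a distribution over candidates, and obtained their counterexample by solving it. Their program raises a question that worst-case bounds do not answer: how much better can its solution be than the best single candidate \emph{on the same profile}? Equivalently, how closely can a deterministic SCF approximate the instance-optimal randomized one? The relevant quantity is
\[
\Gamma=\sup_\sigma \frac{D(\sigma)}{R(\sigma)}.
\]
Two voters who disagree about two candidates give $D=3$ and $R=2$ \cite{ABEPS,AP}, so known results yield $3/2\le\Gamma\le3$. It is natural to guess that this example is extremal, and more precisely that randomization can at best halve the excess cost:
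\begin{equation}\label{eq:halving}
D(\sigma)-1\le 2\,(R(\sigma)-1).
\end{equation}
This would give $\Gamma=3/2$. Inequality \eqref{eq:halving} holds when $R(\sigma)\ge2$, and we shall see that it holds when $D(\sigma)\le 2$ and when some optimal distribution gives one candidate probability at least $1/2$. An analogous factor of two is known for minmax regret with interval costs \cite{MJC}.

We show that the guess is false. We construct profiles on which every candidate has distortion at least $3-2/n$, where $n$ is the number of voters, while an explicit distribution has distortion at most $19/10$ (Theorem~\ref{thm:example}). We then prove a lower bound on $R(\sigma)$ in terms of $D(\sigma)$ that holds on every profile (Theorem~\ref{thm:general}). Together these give
\[
\frac{30}{19}\le\Gamma\le\frac{12}{7}.
\]
We do not determine $\Gamma$ exactly, but we do settle two related questions. For $D(\sigma)\le2$ we prove a stronger bound, which is attained at every rational value in $(1,2]$ (Theorem~\ref{thm:small}). We also show that the best ratio to $R(\sigma)$ achievable by a Condorcet-consistent SCF, randomized or not, is exactly $9/5$ (Theorem~\ref{thm:condorcet}). Since $12/7<9/5$, insisting on Condorcet winners costs strictly more, by this measure, than giving up randomization.

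We are not aware of earlier work on $\Gamma$. The closest line of work concerns SCFs that randomize over few candidates \cite{CGRW,JP,SS}, and mainly aims at worst-case guarantees below $3$. The compression theorem of Jia and Peng \cite{JP} does apply profile by profile, but it assumes a bound on the distortion of the individual candidates in the support, which is what we need to prove. Our two basic tools, Lemmas~\ref{lem:lower} and~\ref{lem:upper}, come from \cite{CR,CRWW}; we include their short proofs.

\section{Preliminaries}

As in \cite{PS}, we use the language of the 1-median problem. The voters form a set $\C$ of $n$ \emph{clients} and the candidates form a finite set $\F$ of \emph{facilities}. A profile $\sigma$ specifies a strict ranking $\succ_j$ of $\F$ for each client $j$. We write $a\succeq_j b$ if $a\succ_j b$ or $a=b$, and $\E_j$ for the average over all clients. A metric $d$ on $\C\cup\F$, in which distinct points may be colocated, is \emph{consistent} with $\sigma$, written $d\triangleleft\sigma$, if $a\succ_j b$ implies $d_{aj}\le d_{bj}$.

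We specify metrics by their facility--client distances only. Nonnegative numbers $(d_{ij})_{i\in\F,j\in\C}$ extend to a metric exactly when
\begin{equation}\label{eq:quad}
d_{fj}\le d_{fk}+d_{ik}+d_{ij}\qquad\forall f,i\in\F,\ \forall j,k\in\C.
\end{equation}
Indeed, by \eqref{eq:quad}, each edge of the weighted complete bipartite graph is a shortest path between its ends.

Let $\cost_d(i)=\E_j\, d_{ij}$, and let $\cost_d(q)=\sum_i q_i\cost_d(i)$ for a distribution $q$ over $\F$. The distortion of $q$ on $\sigma$ is
\[
\dist(q)=\inf\{\rho\ge1:\ \cost_d(q)\le\rho\cdot\cost_d(o)\ \text{ for all } d\triangleleft\sigma \text{ and } o\in\F\}.
\]
We identify a facility with the distribution that selects it with certainty, and set
\[
D(\sigma)=\min_{f\in\F}\dist(f),\qquad R(\sigma)=\min_q\dist(q).
\]
Thus $R(\sigma)$ is the optimal value of the program (Best-Dist) of \cite{PS}. An SCF maps each profile to a distribution. It is \emph{$\alpha$-competitive} if, on every profile $\sigma$, its output has distortion at most $\alpha R(\sigma)$. The best competitive ratio of a deterministic SCF is $\Gamma$.

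A \emph{Condorcet winner} is a facility that is preferred to each other facility by more than half of the clients. An SCF is \emph{Condorcet-consistent} if it selects the Condorcet winner with certainty whenever there is one. We use two known facts: $D(\sigma)\le3$ for every $\sigma$ \cite{GHS}, and a Condorcet winner has distortion at most $3$ \cite{ABEPS}.

\section{Bounding the distortion of a given distribution}

Fix a profile and a distribution $q$. For a nonempty set $I\subseteq\F$, let
\[
\beta_j(I)=\sum_{f:\ i\succ_j f\ \forall i\in I}q_f,\qquad \beta(I)=\E_j\,\beta_j(I).
\]
That is, $\beta_j(I)$ is the probability that client $j$ ranks the chosen facility below all of $I$. Enlarging $I$ can only decrease $\beta_j(I)$. Let $\plu(I)$ be the fraction of clients whose first choice lies in $I$.

The first lemma uses metrics with distances in $\{0,1,2,3\}$, of the kind that underlie the counterexamples in \cite{CR,PS}.

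\begin{lemma}\label{lem:lower}
Let $I\subseteq\F$ be nonempty. Let $S\subsetneq\C$ be a possibly empty set of clients, each of whom ranks all of $I$ above all of $\F\setminus I$. Then
\[
\dist(q)\ge1+\frac{2\beta(I)}{1-|S|/n}.
\]
\end{lemma}

\begin{proof}
Let $y_j=0$ for $j\in S$ and $y_j=1$ otherwise. Set $d_{fj}=y_j+2$ if $j$ ranks $f$ below all of $I$, and $d_{fj}=y_j$ otherwise. These distances respect the rankings. To check \eqref{eq:quad}, note that $d_{ij}\ge y_j$. If $f\in I$, then $d_{fj}=y_j$ and we are done. If $f\notin I$, then $d_{fj}\le y_j+2$, and it suffices to show that $d_{fk}+d_{ik}\ge2$. This holds because $d_{fk}=2$ when $k\in S$, and both terms are at least $1$ when $k\notin S$.

Every $o\in I$ has $\cost_d(o)=1-|S|/n$, whereas $\cost_d(q)=1-|S|/n+2\beta(I)$.
\end{proof}

The second lemma is a special case of a sufficient condition of Charikar, Ramakrishnan, Wang and Wu \cite{CRWW}.

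\begin{lemma}\label{lem:upper}
Let $\lambda\ge0$. If $\beta(I)\le\lambda\,(1-\plu(I))$ for every nonempty $I\subseteq\F$, then $\dist(q)\le1+2\lambda$.
\end{lemma}

\begin{proof}
Fix $d\triangleleft\sigma$ and $o\in\F$. For $r\ge0$ let $I_r=\{i\in\F:d_{oi}\le r\}$, which contains $o$. If $f\succeq_j i$, then $d_{fj}\le d_{ij}\le d_{oj}+d_{oi}$. Hence $d_{fj}\le d_{oj}+\min\{d_{oi}:f\succeq_j i\}$. This minimum exceeds $r$ exactly when $j$ ranks $f$ below all of $I_r$. Writing $i(j)$ for the first choice of $j$, we obtain
\[
\cost_d(q)-\cost_d(o)\le\int_0^\infty\beta(I_r)\,dr\le\lambda\int_0^\infty(1-\plu(I_r))\,dr=\lambda\,\E_j\, d_{o,i(j)}.
\]
Finally, $d_{o,i(j)}\le d_{oj}+d_{i(j),j}\le2d_{oj}$, so the right-hand side is at most $2\lambda\cost_d(o)$.
\end{proof}

\subsection{A lower bound for the competitive ratio of deterministic SCFs}

We now show that $\Gamma\ge30/19$. The construction starts from a Condorcet cycle on three facilities $a_0,a_1,a_2$, supported by three equal blocs of clients. There every facility has distortion $3$, because the adversary can colocate a whole bloc with the optimum. The same three metrics force distortion $2$ on every distribution.

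To separate the two effects, we extend the common prefix of each bloc's ranking by a cluster $K_i$ of facilities and give it some probability. Two further facilities, which receive no probability, prevent the adversary from colocating the whole bloc with only a part of this prefix. A fourth cluster $M$ balances the remaining constraints. Each cluster is ranked cyclically, so its members are poor choices individually although a random member is useful.

\begin{theorem}\label{thm:example}
For every positive multiple $n$ of $6$, there is a profile $\sigma$ with $n$ clients and $4n+9$ facilities such that
\[
D(\sigma)\ge3-\frac2n\qquad\text{and}\qquad R(\sigma)\le\frac{19}{10}.
\]
Consequently $\Gamma\ge30/19$.
\end{theorem}

\begin{proof}
Subscripts $i$ are taken modulo $3$. The facilities are $a_0,a_1,a_2$, three pairs $T_i=\{t_i,t_i'\}$, and four clusters $K_0,K_1,K_2,M$ of $n$ facilities each. The clients form three blocs $\C_0,\C_1,\C_2$ of size $n/3$. Half of the clients of $\C_i$ have the ranking
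\[
t_i\succ a_i\succ K_i\succ t_i'\succ a_{i+1}\succ M\succ K_{i+2}\succ K_{i+1}\succ T_{i+1}\succ a_{i+2}\succ T_{i+2}.
\]
The other half have the same ranking with $t_i$ and $t_i'$ exchanged. The order within $T_{i+1}$ and within $T_{i+2}$ is arbitrary. To order the clusters internally, label the clients, and the members of each cluster, by $\mathbb{Z}_n$. Client $j$ ranks the members of every cluster in the order $j,j+1,\dots,j-1$.

\medskip\noindent\emph{Every facility has distortion at least $3-2/n$.}
We apply Lemma~\ref{lem:lower} to distributions concentrated on one facility. Member $h$ of a cluster is ranked below member $h-1$ by every client except client $h$. Taking $I$ to consist of member $h-1$ and $S=\emptyset$ shows that its distortion is at least $1+2(1-1/n)$.

Every other facility $f$ lies in $\{a_{i+1}\}\cup T_{i+1}$ for some $i$. Take $I=T_i\cup\{a_i\}\cup K_i$ and $S=\C_i$. The clients of $\C_i$ rank $I$ above everything else, and in particular above $f$. The clients of $\C_{i+2}$ rank the members of $\{a_{i+1}\}\cup T_{i+1}$ in the last three places, so they too rank $f$ below all of $I$. Hence $\dist(f)\ge1+2\cdot\frac{2/3}{2/3}=3$.

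\medskip\noindent\emph{A distribution with distortion at most $19/10$.}
Let $q$ give probability $1/5$ to each $a_i$, and probability $1/10$ to each of the four clusters, spread uniformly over its members. For a client of $\C_i$ who ranks $t_i$ first, the probability lying strictly below each block of the ranking is as follows.
\begin{center}
\begin{tabular}{lccccccccccc}
\toprule
Block & $t_i$ & $a_i$ & $K_i$ & $t_i'$ & $a_{i+1}$ & $M$ & $K_{i+2}$ & $K_{i+1}$ & $T_{i+1}$ & $a_{i+2}$ & $T_{i+2}$\\
\midrule
Probability below & $1$ & $0.8$ & $0.7$ & $0.7$ & $0.5$ & $0.4$ & $0.3$ & $0.2$ & $0.2$ & $0$ & $0$\\
\bottomrule
\end{tabular}
\end{center}
We verify the hypothesis of Lemma~\ref{lem:upper} with $\lambda=9/20$. Let $I\subseteq\F$ be nonempty, and let $U=I\cap(T_0\cup T_1\cup T_2)$, so that $\plu(I)=|U|/6$.

\begin{enumerate}
\item Suppose that $U=\emptyset$. It suffices to show that $\beta(\{f\})\le9/20$ for any one $f\in I$. If $f=a_i$, then $\beta(\{f\})=(0.8+0.5+0)/3<9/20$. Otherwise $f$ lies in a cluster. Averaged over the clients, the probability below that cluster is $0.4$: this is immediate for $M$, and for $K_i$ it is $(0.7+0.3+0.2)/3$. Moreover, $f$ occupies each position within its cluster for exactly one client. So $\beta(\{f\})=0.4+\frac1{10}\cdot\frac{n-1}{2n}<9/20$.

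\item Suppose that $U$ is a single member of $T_i$. Then $\beta_j(I)$ is at most $1$ on one half of $\C_i$, at most $0.7$ on the other half, at most $0.2$ on $\C_{i+2}$, and zero on $\C_{i+1}$. So
\[
\beta(I)\le\frac16+\frac{0.7}{6}+\frac{0.2}{3}=\frac7{20}<\frac9{20}\cdot\frac56.
\]

\item Suppose that $U=T_i$. Now $\beta_j(I)\le0.7$ on all of $\C_i$, and the other bounds are unchanged. So
\[
\beta(I)\le\frac{0.7+0.2}{3}=\frac9{20}\cdot\frac23.
\]

\item Suppose that $U$ meets exactly two of the pairs, say $T_i$ and $T_{i+1}$. Then $\beta_j(I)$ is at most $0.2$ on $\C_i$ and zero on the other two blocs, while $\plu(I)\le2/3$. So
\[
\beta(I)\le\frac1{15}<\frac9{20}\cdot\frac13\le\frac{9}{20}(1-\plu(I)).
\]

\item Suppose that $U$ meets all three pairs. Then $\beta(I)=0$.
\end{enumerate}
Lemma~\ref{lem:upper} gives $\dist(q)\le19/10$. Letting $n\to\infty$ yields $\Gamma\ge30/19$.
\end{proof}

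The instance with $n=12$ already violates \eqref{eq:halving}, and the one with $n=18$ has $D(\sigma)/R(\sigma)>3/2$.

\section{A lower bound for the distortion of instance-optimal randomized SCFs}

We next limit how far Theorem~\ref{thm:example} can be improved. The starting point is a tension between two requirements. A distribution with distortion below $2$ must give large probability to some facilities, and a facility with large probability cannot be much worse than the distribution itself.

\begin{lemma}\label{lem:atoms}
Let $q$ be a distribution with finite distortion $R$. Then
\begin{align}
R&\ge2-\sum_{f\in\F}q_f^2,\label{eq:collision}\\
R-1&\ge q_f\,(\dist(f)-1)\qquad\text{for every $f$ with $q_f>0$.}\label{eq:atom}
\end{align}
\end{lemma}

\begin{proof}
Lemma~\ref{lem:lower} with $S=\emptyset$ gives $R\ge1+2\beta(\{f\})$ for every $f$. For each client $j$, the sum $\sum_f q_f\beta_j(\{f\})$ counts every unordered pair of distinct facilities once, so it equals $\frac12(1-\sum_f q_f^2)$. Averaging over $f\sim q$ proves \eqref{eq:collision}.

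For any $d\triangleleft\sigma$ with optimal facility $o$, we have
\[
q_f\,(\cost_d(f)-\cost_d(o))\le\cost_d(q)-\cost_d(o)\le(R-1)\cost_d(o),
\]
which proves \eqref{eq:atom}.
\end{proof}

Inequality \eqref{eq:atom} charges the distribution only for $f$. However, a client who is far from $f$ is also far from every facility that she ranks below $f$. The triangle inequality prevents the excess cost of $f$ from being concentrated on a few clients, and no client can rank all facilities near the bottom. The next proof makes this quantitative. It lays out each client's ranking on the unit interval, a device taken from \cite{CLRVW}.

\begin{theorem}\label{thm:general}
For every profile $\sigma$,
\[
R(\sigma)\ge\frac{3D(\sigma)^2+1}{(D(\sigma)+1)^2}.
\]
Consequently $\Gamma\le12/7$.
\end{theorem}

\begin{proof}
We may assume that $D(\sigma)>1$. Fix $D$ with $1<D<D(\sigma)$, and let $s=(D-1)/(D+1)$. Let $q$ be a distribution with distortion $R=R(\sigma)$, and let
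\[
\tau_j(f)=\sum_{i:\,f\succeq_j i}q_i.
\]
We first show that, for every $f\in\F$, there are weights $(w^f_j)_{j\in\C}$ such that
\begin{equation}\label{eq:weights}
0\le w_j^f\le\frac1s,\qquad \E_j\, w^f_j=1,\qquad \E_j\big[w_j^f\,\tau_j(f)\big]\le\frac{R-1}{D-1}.
\end{equation}

Since $\dist(f)>D$, there are $d\triangleleft\sigma$ and $o\in\F$ with $\cost_d(f)>Dy$, where $y=\cost_d(o)$. Let $g_j=\max\{d_{fj}-d_{oj},0\}$ and $g=\E_j\, g_j$. Then $g>(D-1)y\ge0$. Define $w^f_j=g_j/g$; these weights are nonnegative and have average $1$. For any clients $j$ and $k$, the triangle inequality gives
\[
g_j\le d_{of}\le d_{fk}+d_{ok}\le g_k+2d_{ok}.
\]
Averaging over $k$ gives $g_j\le g+2y$, and so $w_j^f\le1+2/(D-1)=1/s$.

For the last inequality in \eqref{eq:weights} we modify the metric so that $o$ is a nearest facility of every client, in the spirit of the biased metrics of \cite{CR}. Let $d'_{ij}=\max\{d_{ij},d_{oj}\}$ for all $i\in\F$ and $j\in\C$. These distances respect the rankings. They also satisfy \eqref{eq:quad}: the right-hand side of \eqref{eq:quad} does not decrease when $d$ is replaced by $d'$, and its last term becomes at least $d_{oj}$. Under $d'$, every facility is at distance at least $d_{oj}$ from $j$, and every $i$ with $f\succeq_j i$ is at distance at least $d_{oj}+g_j$. Therefore
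\[
y+\E_j\big[g_j\tau_j(f)\big]\le\cost_{d'}(q)\le R\cdot\cost_{d'}(o)=Ry.
\]
Subtracting $y$ and dividing by $g>(D-1)y$ completes the proof of \eqref{eq:weights}.

We now combine the weights of all facilities. For each client $j$, the intervals $(\tau_j(f)-q_f,\tau_j(f)]$, $f\in\F$, partition $(0,1]$. Let $W_j(u)=w_j^f$ when $u$ lies in the interval of $f$, and let $W(u)=\E_j\, W_j(u)$. By \eqref{eq:weights}, we have $0\le W\le1/s$ and $\int_0^1W(u)\,du=\sum_f q_f=1$. Among all such functions, $\int_0^1uW(u)\,du$ is minimized by the one equal to $1/s$ on $(0,s]$ and to zero elsewhere. Hence
\begin{align*}
\frac s2\le\int_0^1uW(u)\,du
&=\sum_f q_f\,\E_j\Big[w_j^f\Big(\tau_j(f)-\frac{q_f}2\Big)\Big]\\
&\le\frac{R-1}{D-1}-\frac12\sum_f q_f^2\ \le\ \frac{R-1}{D-1}-\frac{2-R}{2},
\end{align*}
where we used \eqref{eq:weights} and then \eqref{eq:collision}. Rearranging gives
\[
1+s\le(R-1)\Big(1+\frac{2}{D-1}\Big)=\frac{R-1}{s},
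\]
that is, $R\ge1+s+s^2=(3D^2+1)/(D+1)^2$. Letting $D\to D(\sigma)$ proves the first claim.

For the second, take $s=(D(\sigma)-1)/(D(\sigma)+1)$, which is at most $1/2$ because $D(\sigma)\le3$. Then
\[
\frac{D(\sigma)}{R(\sigma)}\le\frac{1+s}{(1-s)(1+s+s^2)}=\frac{1+s}{1-s^3}\le\frac{12}{7}.\qedhere
\]
\end{proof}

In particular, the constant $19/10$ in Theorem~\ref{thm:example} cannot be replaced by anything below $7/4$.

\subsection{A tight bound when some facility has distortion at most 2}

When $D(\sigma)\le2$, Lemma~\ref{lem:atoms} alone gives the exact trade-off. The matching instances give each client a private first choice, a standard device in lower bounds for rules that elect first choices (see, e.g., \cite[Example 1]{SS}).

\begin{theorem}\label{thm:small}
If $D(\sigma)\le2$, then
\[
R(\sigma)\ge1+\frac{(D(\sigma)-1)(3-D(\sigma))}{2},
\]
and in particular \eqref{eq:halving} holds. For every rational $D\in(1,2]$, some profile with $D(\sigma)=D$ attains equality in the displayed bound.
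\end{theorem}

\begin{proof}
Write $D(\sigma)=1+2\mu$, where $0\le\mu\le1/2$. The claimed bound is $R(\sigma)-1\ge2\mu(1-\mu)$, and it implies \eqref{eq:halving} because $2(1-\mu)\ge1$. Let $q$ be an optimal distribution, and let $\theta=\max_f q_f$.
\begin{itemize}
\item If $\theta\ge1-\mu$, then \eqref{eq:atom} gives $R(\sigma)-1\ge2\mu\theta\ge2\mu(1-\mu)$.
\item If $1/2\le\theta<1-\mu$, then $\sum_f q_f^2\le\theta^2+(1-\theta)^2$, and \eqref{eq:collision} gives $R(\sigma)-1\ge2\theta(1-\theta)\ge2\mu(1-\mu)$.
\item If $\theta<1/2$, then $\sum_f q_f^2\le\theta<1/2$, and \eqref{eq:collision} gives $R(\sigma)-1>1/2\ge2\mu(1-\mu)$.
\end{itemize}

For tightness, let $\mu\in(0,1/2]$ be rational. Choose $n\ge2$ such that $\mu n$ is an integer and $1/(n-1)\le\mu(1-\mu)$. The facilities are $a,b,t_1,\dots,t_n$. Client $j$ ranks $t_j$ first, $a$ and $b$ next, and the remaining facilities last. Exactly $\mu n$ clients prefer $b$ to $a$. Lemma~\ref{lem:lower}, with $S=\emptyset$ and $I=\{b\}$ or $I=\{a\}$, gives
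\[
\dist(a)\ge1+2\mu,\qquad \dist(b)\ge1+2(1-\mu),\qquad \dist(t_j)\ge3-2/n.
\]
So $D(\sigma)\ge1+2\mu$.

Now let $q$ be supported on $\{a,b\}$, and let $I$ be nonempty. If $I$ contains no $t_j$, then $\plu(I)=0$ and $\beta(I)\le\max\{\mu q_a,(1-\mu)q_b\}$. If it contains exactly one, then $\plu(I)=1/n$ and $\beta(I)\le1/n$. If it contains at least two, then $\beta(I)=0$. So Lemma~\ref{lem:upper} applies with
\[
\lambda=\max\Big\{\mu q_a,\ (1-\mu)q_b,\ \frac1{n-1}\Big\}.
\]
Taking $q_a=1$ shows that $D(\sigma)=1+2\mu$. Taking $q_a=1-\mu$ shows that $R(\sigma)\le1+2\mu(1-\mu)$.
\end{proof}

\subsection{A tight bound for Condorcet-consistent SCFs}

By Theorem~\ref{thm:general}, selecting a facility of least distortion is $12/7$-competitive. We finish by showing that no SCF with this guarantee can always respect Condorcet winners.

\begin{theorem}\label{thm:condorcet}
No Condorcet-consistent SCF, deterministic or randomized, is $\alpha$-competitive for any $\alpha<9/5$. There is a deterministic Condorcet-consistent SCF that is $9/5$-competitive.
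\end{theorem}

\begin{proof}
For the lower bound, let $k\ge3$ and $n=2k+1$. The facilities are $a,b,t_1,\dots,t_{k+1}$. The ranking of each client $j\le k+1$ begins $t_j\succ a\succ b$, and the rankings of the other $k$ clients begin $b\succ a$. Then $a$ is the Condorcet winner. Lemma~\ref{lem:lower}, with $I=\{b\}$ and $S$ the set of the last $k$ clients, gives $\dist(a)\ge1+2k/(k+1)$.

Let $q_a=1/3$ and $q_b=2/3$. We apply Lemma~\ref{lem:upper} with $\lambda=2(k+1)/(3n)\ge1/3$.
\begin{itemize}
\item If $I=\{a\}$, then $\beta(I)=\lambda$ and $\plu(I)=0$.
\item If $b\in I\subseteq\{a,b\}$, then $\beta(I)\le k/(3n)$ and $1-\plu(I)=(k+1)/n$.
\item If $I$ contains exactly one $t_j$, then $\beta(I)\le1/n$ and $1-\plu(I)\ge k/n\ge3/n$.
\item If $I$ contains at least two of the $t_j$, then $\beta(I)=0$.
\end{itemize}
Hence $R(\sigma)\le1+2\lambda$. As $k\to\infty$, this bound tends to $5/3$ and the bound on $\dist(a)$ tends to $3$, so their ratio tends to $9/5$.

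For the upper bound, consider the SCF that selects the Condorcet winner if there is one, and a facility of least distortion otherwise. In the second case the ratio is at most $12/7<9/5$ by Theorem~\ref{thm:general}. In the first case, let $c$ be the Condorcet winner, let $\delta=\dist(c)\in[1,3]$, and let $q$ be a distribution with distortion $R=R(\sigma)$. Since $c$ defeats every other facility, $\beta(\{c\})\ge(1-q_c)/2$. Lemma~\ref{lem:lower} therefore gives $q_c\ge2-R$. Inequality \eqref{eq:atom}, which is trivial for $c$ if $q_c=0$, then gives
\[
R-1\ge q_c(\delta-1)\ge(2-R)(\delta-1).
\]
Thus $R\ge2-1/\delta$, and $\delta/R\le\delta^2/(2\delta-1)$. The last expression is increasing on $[1,3]$, so it is at most $9/5$.
\end{proof}

\end{document}
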